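# Cubic Regularization with Multi-Step Momentum: Subpolynomial Complexity on Tame Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum speeds up the cubic regularization (CR) method in nonconvex experiments, but its known global guarantee is the $O(\epsilon^{-3/2})$ bound of CR itself. In this paper, we study the worst case over a fixed model class. We formalize such a class as a family of functions definable in an o-minimal structure, for example one smooth network architecture with all data sets of a given size. We assume exact arithmetic and known bounds on the initial sublevel set and on the Lipschitz constants of the gradient and Hessian. We give a deterministic method, built from cubic steps and multi-step momentum, that finds an $\epsilon$-second-order stationary point in $O(\epsilon^{-\alpha})$ iterations for every $\alpha>0$, uniformly over the family. The bound improves to $O(\log^3(1/\epsilon))$ for globally subanalytic families, and is polylogarithmic for definable families of Pfaffian functions of bounded format. The constants depend on the family, and hence on the dimension, but the method is not told the family and needs no error bound or Łojasiewicz exponent. We also prove lower bounds in dimension two for randomized second-order methods that are not told the family. No single subpolynomial rate holds on all definable families, and globally subanalytic families can require $\log(1/\epsilon)/\log\log(1/\epsilon)$ queries up to a constant factor.

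## 1 INTRODUCTION

Second-order methods are attractive in nonconvex learning because curvature information lets them leave strict saddle points. Consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is twice continuously differentiable. The CR method (Nesterov and Polyak, 2006) sets $x_{k+1}=x_k+s_{k+1}$, where
$$s_{k+1}\in\operatorname*{argmin}_{s}\ \nabla f(x_k)^\top s+\tfrac12 s^\top\nabla^2f(x_k)s+\tfrac M6\|s\|^3. \tag{1}$$
If the Hessian is Lipschitz, then within $O(\epsilon^{-3/2})$ iterations CR reaches an *$\epsilon$-second-order stationary point*, meaning
$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\nabla^2f(x)\succeq-\sqrt\epsilon\,I.$$

Wang, Zhou, Liang and Lan (2019) added a momentum step and a monotone step to CR. Their method, CRm, was faster than CR on nonconvex regression problems, but the global rate they proved was again $O(\epsilon^{-3/2})$. No method has a better dimension-free rate on all functions with Lipschitz Hessian (Carmon et al., 2020). A proof of acceleration must therefore use more about the objective.

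In applications one fixes a model and varies the data. The resulting objectives usually form a *tame family*, that is, a family definable in an o-minimal structure. Tameness is normally exploited through the Kurdyka–Łojasiewicz (KŁ) inequality, which gives asymptotic rates for one function at a time. These rates can be sublinear, and their constants can blow up as the data vary. In fact, CR and CRm with fixed $M$ need $\Omega(\epsilon^{-1/2})$ iterations on a one-parameter family (Section 3.1). The aim of this paper is to determine how far momentum can lower the global, worst-case complexity on a tame family.

### 1.1 OUR CONTRIBUTIONS

All upper bounds below assume a bounded initial sublevel set and Lipschitz gradient and Hessian on a ball around it, with known constants.

- We propose CRmm, a deterministic method that applies cubic, momentum and monotone steps recursively to nested blocks of coordinates. Its momentum combines the last $m$ points.

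- On every definable family, depth $m$ gives the uniform bound $O(\epsilon^{-20^d/m}\log^2(1/\epsilon))$. Running several depths together gives $O(\epsilon^{-\alpha})$ for every $\alpha>0$.

- Logarithmic depth gives $O(\log^3(1/\epsilon))$ on globally subanalytic families. It gives a polylogarithmic bound on definable families of Pfaffian functions of bounded format. These include both regression models tested by Wang et al. (2019), for a fixed dimension and sample size.

- For methods that are not told the family, the general bound cannot be replaced by any fixed subpolynomial rate. In the subanalytic case, the exponent $3$ cannot be lowered below $1$.

These results concern the dependence on accuracy and conditioning. The family-dependent constants are very large, and we make no claim of practical efficiency.

### 1.2 RELATED WORKS

**Rates under local geometry:** CR and CRm converge quadratically under a local error bound (Yue et al., 2019; Wang et al., 2019). Definable functions satisfy a KŁ inequality (Kurdyka, 1998). Zhou et al. (2018) derived asymptotic rates for CR that range from sublinear to superlinear according to the KŁ exponent. Welzel et al. (2025) obtained local superlinear rates at uniformly convex minimizers from higher derivatives. Our bounds are non-asymptotic and uniform over a family, and they apply to functions that have no KŁ exponent.

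**Worst-case complexity:** With Lipschitz Hessian and third derivative, He and Zhang (2026) obtained the dimension-free bound $\tilde O(\epsilon^{-4/3})$ from a second-order oracle. For general functions with Lipschitz gradient, polynomial lower bounds hold already in the plane (Vavasis, 1993; Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023). Our lower bound uses their idea of a hidden path, with a path that must now be tame.

**Path following:** Polynomial prediction followed by Newton correction is classical (Allgower and Georg, 1990). Endgames use Puiseux expansions to accelerate the final approach to a singular solution (Morgan et al., 1992; Cobian et al., 2026), and Karapetyants et al. (2026) give a superlinear endgame for corank one. We bound the cost of the entire descent, including the places where the path of minimizers breaks. Recursion on slices at such places is inspired by the roadmap algorithm of Canny (1988).

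**Quantitative tame geometry:** We use a version of the quantitative Sard theorem of Yomdin (1983). Cutting a curve where a high derivative stops being monotone comes from smooth parametrization (Yomdin, 1987). Letting the order grow logarithmically is an idea used in counting rational points; see Binyamini et al. (2024).

## 2 CRmm: CUBIC REGULARIZATION WITH MULTI-STEP MOMENTUM

The method works on a rescaled objective, specified in Section 3.1, for which $M=1$ is appropriate.

Write $\nabla_j$ and $\nabla_j^2$ for the gradient and Hessian in the first $j$ coordinates, and $\partial_j$ for the $j$th partial derivative. Let $T_j(G,x)$ be the result of the cubic step (1) for $G$ at $x$, with $M=1$ and only the first $j$ coordinates free. Call $x$ *$(j,\delta)$-stationary* for $G$ if
$$\|\nabla_jG(x)\|\le\delta\quad\text{and}\quad\nabla_j^2G(x)\succeq-\delta I.$$
Conditions on an empty block of coordinates hold vacuously, and $T_0(G,x)=x$.

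Fix a depth $m\ge2$, and write $\Delta y_k=y_k-y_{k-1}$. For each $j$, enumerate the rational points of $[0,1]^{j-1}$ as $\bar u_0,\bar u_1,\dots$. Set $u_i=\bar u_\nu$, where $2^\nu$ is the largest power of two dividing $i$. Thus every rational point recurs periodically. For $j=1$, each $u_i$ is the empty vector.

**Algorithm 1** CRmm$(j,G,x,\delta)$

For rounds $i=1,2,\dots$:

1. If $x$ is $(j,\delta)$-stationary for $G$, return $x$.
2. **Cubic step:** $x\leftarrow T_j(G,x)$.
3. **Tilt:** define $F(y)=G(y)+\delta^4\langle (u_i,0),y\rangle$.
4. **Recursion:** $x\leftarrow$ CRmm$(j-1,F,x,\delta^{20})$.
5. While $\nabla^2_{j-1}F(x)\succeq4\delta^8I$ and $|\partial_jF(x)|\ge2\delta^3$, set $x\leftarrow$ Sweep$(j,F,x,\delta)$.

**Algorithm 2** Sweep$(j,F,x,\delta)$

1. Set $h=\delta^{21}$, $\varsigma=-\operatorname{sign}\partial_jF(x)$, $Y=\{x\}$, and $y_k=x+k\varsigma h e_j$ for $0\le k<m$.
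2. While $h\le1$, perform the following *stage*.
   - For $k=m-1,\dots,2m-3$:
     - **Momentum step:** $v_{k+1}=y_k+\Delta y_k+\dots+\Delta^{m-1}y_k$.
     - **Cubic step:** $y_{k+1}=T_{j-1}(F,v_{k+1})$.
   - Add $y_{2m-2}$ to $Y$.
   - Replace $(y_0,\dots,y_{m-1})$ by $(y_0,y_2,\dots,y_{2m-2})$, and double $h$.
3. **Monotone step:** return a minimizer of $F$ among the points of $Y$ that have norm at most $1$ and are $(j-1,\delta^{20})$-stationary for $F$.

We count every cubic step, at any level, as one iteration. The number of evaluations of $(f,\nabla f,\nabla^2f)$ is at most a constant times one plus the number of iterations. For $m=2$, the momentum step is that of CRm with coefficient one.

The ideas behind the design are as follows. As the $j$th coordinate varies, the local minimizers over the first $j-1$ coordinates trace the floor of a valley. Momentum predicts the next point of the floor with error of order $h^m$, and one cubic step corrects the prediction. Large $m$ therefore permits long steps in a narrow, curved valley. When the floor degenerates or levels off, the round ends and the recursion finds a floor again. The tilt ensures that this happens only a bounded number of times.

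## 3 CONVERGENCE ANALYSIS OF CRmm

In this section we state the upper bounds. The proofs are in the supplementary materials.

### 3.1 GLOBAL CONVERGENCE ON DEFINABLE FAMILIES

**Assumption 1.** The function $f$ is $C^2$ on $\mathbb R^d$, and positive numbers $R,L_1,L_2$ are known such that:

1. the set $\{x:f(x)\le f(x_0)\}$ lies in the closed ball $B(x_0,R)$;
2. on $B(x_0,4R)$, the gradient is $L_1$-Lipschitz and the Hessian is $L_2$-Lipschitz.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A family $\{f_\theta\}$ with finitely many real parameters is *definable* if the set $\{(\theta,x,f_\theta(x))\}$ belongs to such a structure. The parameter set need not be compact. Any fixed formula in arithmetic operations, $\exp$, $\log$ and case distinctions gives a definable family (Wilkie, 1996).

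**Assumption 2.** The restriction of $f$ to $B(x_0,4R)$ belongs to a definable family $\mathcal F$.

Put
$$\Lambda=5L_1R^2+L_2R^3,\qquad \hat f(x)=\frac{f(x_0+Rx)}{\Lambda},\qquad \kappa=\max\Big\{10^4d,\ \frac{\Lambda}{R\epsilon},\ \frac{\Lambda}{R^2\sqrt\epsilon}\Big\}.$$
Running CRmm on $f$ means computing $x=$ CRmm$(d,\hat f,0,1/\kappa)$ and returning $x_0+Rx$.

**Theorem 1 (Uniform global rate).** *Let Assumptions 1 and 2 hold, and let $2\le m\le\log_2\kappa$. Then CRmm with depth $m$ returns an $\epsilon$-second-order stationary point within*
$$C\,\kappa^{20^d/m}\log^2\kappa$$
*iterations, where $C$ depends only on $\mathcal F$ and $m$.*

The Lipschitz constants and the radius enter only through $\kappa$, so deep momentum reduces the effect of conditioning as well as that of accuracy. No derivative of order above two is assumed to exist. In particular, the theorem does not follow from high-order interpolation of $f$ on a grid.

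For comparison, take the family $\theta(x-2)^2$ with $x_0=0$ and $\theta=\epsilon\le1/8$. On the sublevel set we have $|f'|\le4\epsilon$, so each cubic step has length at most $\sqrt{8\epsilon/M}$. The momentum coefficient of CRm is at most $|f'|\le1/2$, so consecutive cubic iterates differ by at most twice this length. An $\epsilon$-stationary point has $x\ge3/2$. Hence CR and CRm need $\Omega(\sqrt{M/\epsilon})$ iterations.

### 3.2 POLYLOGARITHMIC CONVERGENCE

A family is *globally subanalytic* if it is definable in the structure generated by the restrictions of analytic functions to compact boxes. Examples are semialgebraic families, and jointly analytic families with variables and parameters in a compact box.

A function on $\mathbb R^d$ is *Pfaffian of format $(\ell,q)$* if it is a polynomial of degree at most $q$ in $(x,\phi_1,\dots,\phi_\ell)$. Here the $\phi_i$, called the chain, are analytic on $\mathbb R^d$, and each partial derivative of $\phi_i$ is a polynomial of degree at most $q$ in $(x,\phi_1,\dots,\phi_i)$. Examples are logistic regression with the regularizer $\sum_i x_i^2/(1+x_i^2)$, robust regression with the loss $\log(1+r^2/2)$, and squared losses of sigmoid, tanh or softplus networks. The format depends only on the architecture and the sample size.

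**Theorem 2 (Polylogarithmic rate).** *Let Assumptions 1 and 2 hold, and let $m=\lfloor\log_2\kappa\rfloor$. Then CRmm returns an $\epsilon$-second-order stationary point within*

1. *$C\log^3\kappa$ iterations, if $\mathcal F$ is globally subanalytic;*
2. *$C\log^{\ell+4}\kappa$ iterations, if $f$ is Pfaffian of format $(\ell,q)$.*

*The constant $C$ depends only on $\mathcal F$ and, in the second case, on $(\ell,q)$.*

The depth need not be chosen in advance. Share the iterations equally among three processes: plain CR, CRmm with $m=\lfloor\log_2\kappa\rfloor$, and a round robin of CRmm over all admissible depths. Stop when one of them succeeds.

**Corollary 3.** *Under Assumptions 1 and 2, this combined method stops within $C(\mathcal F,\alpha)\,\kappa^\alpha$ iterations for every $\alpha>0$, and it satisfies Theorem 2. Under Assumption 1 alone, it keeps the dimension-free $O(\epsilon^{-3/2})$ bound of CR.*

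## 4 LOWER BOUNDS

A *black-box method* receives $(x_0,R,L_1,L_2,\epsilon)$, queries $(f,\nabla f,\nabla^2f)$ at adaptively chosen points, and outputs a point. It may use randomness and arbitrary measurable computations. Like CRmm, it is not told the family.

**Theorem 4.** *There is an absolute constant $L$ such that the following holds for every black-box method. Let $\omega$ be either*

1. *any function satisfying $\omega(\epsilon)=O(\epsilon^{-\alpha})$ as $\epsilon\to0$ for every $\alpha>0$; or*
2. *$\omega(\epsilon)=\log(1/\epsilon)/(200\log\log(1/\epsilon))$.*

*Then there are a one-parameter definable family $\mathcal F$, accuracies $\epsilon_i\to0$, and functions $f_i$ on $\mathbb R^2$ satisfying Assumptions 1 and 2 with $x_0=0$, $R=7$ and $L_1=L_2=L$, such that*
$$\Pr\big[\text{within }\omega(\epsilon_i)\text{ queries the method outputs }x\text{ with }\|\nabla f_i(x)\|\le\epsilon_i\big]\to0.$$
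*In the second case, $\mathcal F$ is globally subanalytic.*

The first case shows that Corollary 3 is the best statement of its kind: every polynomial rate can be beaten on all definable families, but no fixed subpolynomial rate can be attained on all of them. The second case places the optimal power of $\log(1/\epsilon)$ for subanalytic families between $1$ and $3$. In particular, the $\log\log(1/\epsilon)$ count of local quadratic convergence cannot hold uniformly.

## 5 CONCLUSION

We showed that, under standard smoothness and sublevel set bounds, cubic steps with multi-step momentum have subpolynomial worst-case complexity on every fixed tame family. The complexity is polylogarithmic in the subanalytic and Pfaffian cases, and the general statement cannot be improved for black-box methods. Our recursion uses exact arithmetic and tolerances of order $\kappa^{-20^{O(d)}}$. It remains open to obtain moderate constants, and to find the exact exponent for subanalytic families.

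# Supplementary Materials

## A Technical Lemmas

Let $B=B(0,4)$. Since $f$ has a minimizer in $B(x_0,R)$, the function $\hat f$ has gradient norm, Hessian norm and Hessian Lipschitz constant at most $1$ on $B$. Every $G$ or $F$ in the algorithm is $\hat f$ plus at most $d$ linear terms, each of norm at most $\sqrt d\,\kappa^{-4}$. Its gradient norm on $B$ is therefore at most $3/2$. Every tolerance $\delta$ satisfies
$$\delta\le10^{-4}/d,\qquad 2m\le2^m\le1/\delta.$$

In a call at level $j$, the last $d-j$ coordinates are frozen. We write points of this *slice* as $(z,t)\in\mathbb R^{j-1}\times\mathbb R$. Norms of points always refer to $\mathbb R^d$. We abbreviate
$$\eta=\delta^8,\qquad\tau=\delta^{12},\qquad h_0=\delta^{21}.$$

We use the following standard facts (van den Dries and Miller, 1996).

- **(F1)** Sets described by first-order formulas in definable sets are definable. Definable maps have definable sections, also in families.
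- **(F2)** The members of a definable family of sets have a uniformly bounded number of connected components. These components lie in a definable family.
- **(F3)** Fix $k$ and a definable family of functions of one variable. Each domain splits into a uniformly bounded number of points and open intervals. On each interval the function is $C^k$, and it and its first $k$ derivatives are monotone.

We treat the scaling of $\hat f$, the linear terms, the frozen coordinates and $\delta$ as additional real parameters. The bounds from (F1)–(F3) are then uniform over all calls. In Sections A, B and D, the letter $C$ denotes a constant depending only on the family in question, and on $(\ell,q)$ in the Pfaffian case. It does not depend on $m$ or $\delta$.

The four lemmas below are proved in Section D.

**Lemma 5.** *Let $y=T_j(G,x)$ and $r=\|y-x\|$. If $x,y\in B$, then*
$$G(y)\le G(x)-r^3/12,\qquad\|\nabla_jG(y)\|\le r^2.$$
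*If $\|x\|\le1$, then $r\le3$. If in addition $x$ is not $(j,\delta)$-stationary, then $r>\delta/2$.*

**Lemma 6.** *In every call of Algorithm 1:*

1. *each completed round lowers $G$ by at least $\delta^3/200$;*
2. *in step 5, the current point $x$ has norm at most $1$ and is $(j-1,\delta^{20})$-stationary for $F$, and $F(x)$ never increases;*
3. *in step 5, every $y\in B$ in the slice with $F(y)\le F(x)$ has $\|y\|\le1$.*

**Lemma 7.** *Let $n\ge1$, and let the following objects range over definable families.*

1. *If $U\subset[-2,2]^n$ and $0<r\le1$, then $\operatorname{vol}(U+[-r,r]^n)\le\operatorname{vol}U+Cr$.*
2. *Suppose that $\Phi$ is $C^1$ near $Z\subset[-2,2]^n$, that $\Phi(Z)\subset[-2,2]^n$, and that $\sigma_{\min}(D\Phi)\le\sigma$ on $Z$. Then $\operatorname{vol}\Phi(Z)\le C\sigma$.*

The *valley* of a round is the following subset of the slice:
$$\Gamma=\{x:\ \|x\|<2,\ \ \nabla_zF(x)=0,\ \ \nabla_z^2F(x)\succ2\eta I,\ \ |\partial_tF(x)|>\delta^3\}.$$
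We call its connected components *arcs*.

**Lemma 8.** *There are at most $C$ arcs. Each is the graph $z=\gamma(t)$ of a $C^1$ map on an open interval $J\subset(-2,2)$. For every $m\ge2$ there is a set $S\subset\mathbb R$ of at most $N_m$ points, including the endpoints of $J$, such that $\gamma$ is $C^m$ on $J\setminus S$ and*
$$\|\gamma^{(m)}(t)\|\le\Big(\frac{Am}{\operatorname{dist}(t,S)}\Big)^m. \tag{2}$$
*Here $1\le A\le C$, and $N_m$ depends only on $\mathcal F$ and $m$. One can take $N_m\le C$ in the globally subanalytic case, and $N_m\le Cm^{\ell+1}$ in the Pfaffian case.*

## B Global Convergence: Proofs of Theorems 1 and 2

We bound first the number of sweeps in a round, and then the number of rounds in a call.

### B.1 Number of Sweeps

**Lemma 9.** *A round performs at most $CN_m\delta^{-12/m}\log(1/\delta)$ sweeps.*

*Proof.* Consider a sweep that starts at $x=(z,t)$.

*Step 1: the start is close to an arc.* The cylinder $\|z'-z\|\le\eta$, $|t'-t|\le\delta^{20}$ lies at distance less than $2\eta$ from $x$. By the test in step 5, on this cylinder we have $\nabla_z^2F\succ2\eta I$ and $\varsigma\,\partial_tF<-\delta^3$. Lemma 6 gives $\|\nabla_zF(z,t')\|\le2\delta^{20}$.

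Let $\gamma(t')$ minimize $F(\cdot,t')$ over $\|z'-z\|\le\eta$. Optimality and strong convexity give $2\eta\|\gamma(t')-z\|^2\le2\delta^{20}\|\gamma(t')-z\|$. Hence
$$\|\gamma(t')-z\|\le\tau\qquad\text{for }|t'-t|\le\delta^{20}. \tag{3}$$
The minimizer is interior, unique and continuous in $t'$, so it describes part of an arc.

Let $\gamma:J\to\mathbb R^{j-1}$ now denote the whole arc, and put $V(t')=F(\gamma(t'),t')$. Then $V'=\partial_tF$, and this derivative does not vanish on $J$. Therefore
$$\varsigma V'<-\delta^3\ \text{ on }J,\qquad V(t)\le F(x). \tag{4}$$

*Step 2: good stages follow the arc.* The momentum step can be written as
$$v_{k+1}=\sum_{l=1}^m(-1)^{l+1}\binom ml y_{k+1-l}.$$
It reproduces linear sequences, and the cubic step does not change $t$. In a stage with spacing $h$, the $t$-coordinate of $y_k$ is thus $t_k=t+k\varsigma h$.

Call the stage *good* if $t_0,\dots,t_{2m-2}\in J$ and the points $\bar y_k=(\gamma(t_k),t_k)$ satisfy $\|\Delta^m\bar y_k\|\le2^m\tau$ for $m\le k\le2m-2$. We claim that, as long as all stages are good, $\|y_k-\bar y_k\|\le\tau$ for all $k$, and each point produced by a cubic step is $(j-1,\delta^{20})$-stationary.

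The initial points satisfy the distance bound by (3), since $2mh_0\le\delta^{20}$. Relabeling at the end of a stage preserves it. If it holds for the last $m$ points, then
$$e:=\|v_{k+1}-\bar y_{k+1}\|\le(2^m-1)\tau+\|\Delta^m\bar y_{k+1}\|\le2\delta^{11}.$$
Within distance $\eta$ of $\bar y_{k+1}$ we have $\nabla_z^2F\succeq\eta I$. Let $H=\nabla_z^2F(v_{k+1})$. Taylor's formula in $z$ gives
$$\nabla_zF(v_{k+1})=H(v_{k+1}-\bar y_{k+1})+\xi,\qquad\|\xi\|\le e^2/2.$$
The cubic step is $s=-(H+\frac12\|s\|I)^{-1}\nabla_zF(v_{k+1})$, so $\|s\|\le e+e^2/(2\eta)\le2e$. Hence $\|y_{k+1}-\bar y_{k+1}\|\le3e\le\eta$, and $\nabla^2_zF(y_{k+1})\succeq\eta I$. By Lemma 5,
$$\|\nabla_zF(y_{k+1})\|\le4e^2\le\delta^{20}.$$
Strong convexity now gives $\|y_{k+1}-\bar y_{k+1}\|\le\delta^{20}/\eta=\tau$. This proves the claim.

*Step 3: progress of one sweep.* The first stage is good by (3). Let $D=\operatorname{dist}(t,S)\le2$ and $\rho=\tau^{1/m}/(4A)\le1/4$. If $mh\le\rho D$, then all $t_k$ lie within $D/2$ of $t$, and (2) gives
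$$\|\Delta^m\bar y_k\|\le(2Amh/D)^m\le\tau.$$
Such a stage is also good.

Let $h$ be the largest number of the form $2^ih_0$ such that $h=h_0$ or $mh\le\rho D$. Then $h\le1$, all stages up to $h$ are good, and $2mh>\rho D$. The last point $y$ of this stage has $t$-coordinate $t+\varsigma\lambda$, where
$$\lambda=(2m-2)h\ge mh\ge\max\{2h_0,\ \rho D/2\}.$$
Since $\nabla_zF$ vanishes on the arc, Step 2 and (4) give
$$F(y)\le V(t+\varsigma\lambda)+\tau^2/2\le V(t+\varsigma\lambda/2)\le F(x).$$
The middle inequality uses $\delta^3\lambda/2\ge\delta^{24}=\tau^2$. By Lemma 6, $\|y\|\le1$. Thus $y$ is eligible in the monotone step, and the sweep returns a point of value at most $V(t+\varsigma\lambda/2)$.

*Step 4: counting.* Suppose that a later sweep of this round starts at $x'=(z',t')$, and that Step 1 assigns it the same arc. Then $V(t')\le F(x')\le V(t+\varsigma\lambda/2)$. By (4),
$$\varsigma(t'-t)\ge\max\{h_0,\ \rho\operatorname{dist}(t,S)/4\}.$$

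Fix an arc and a point $s\in S$. Consider the starting values $t$ for which $s$ is a nearest point of $S$. At most two of them have $|t-s|<h_0$. For each $i\ge0$, at most $2(1+4/\rho)$ of them have $2^ih_0\le|t-s|<2^{i+1}h_0$. Only $O(\log(1/\delta))$ values of $i$ occur. Summing over $i$, $s$ and the arcs proves the lemma. ∎

### B.2 Number of Rounds

**Lemma 10.** *A call of Algorithm 1 completes at most $C$ rounds.*

*Proof.* Lemma 6 bounds the number of rounds by $O(\delta^{-3})$. We may therefore assume that $\delta$ is smaller than a constant depending on $\mathcal F$.

Let $n=j-1$. For $u\in[0,1]^n$, let $E_u$ be the set of points of the slice that have norm at most $1$, satisfy
$$\|\nabla_zG+\delta^4u\|\le\delta^{20},$$
and satisfy at least one of
$$\text{(a)}\ \ \sigma_{\min}(\nabla_z^2G)\le4\delta^8,\qquad\text{(b)}\ \ |\partial_tG|\le2\delta^3.$$
By Lemma 6 and the test in step 5, a round with tilt $u$ ends in $E_u$. Let $P_u\subset[-1,1]$ be the set of $t$-coordinates of the points of $E_u$ that satisfy (a). If $n=0$, case (a) is absent, $P_u$ is empty, and Step 1 is not needed.

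*Step 1: a fixed grid contains a good tilt.* Fix $t$ and put $\Phi(z)=-\delta^{-4}\nabla_zG(z,t)$. If $t\in P_u$, then $u$ lies within $\delta^{16}$ of a value $\Phi(z)\in[-2,2]^n$ with $\sigma_{\min}(D\Phi(z))\le4\delta^4$. The two parts of Lemma 7 give
$$\operatorname{vol}\{u:t\in P_u\}\le C\delta^4.$$
By Fubini's theorem, $\int|P_u|\,du\le C\delta^4$.

Let $U$ be the set of $u$ for which $P_u$ contains an interval of length $\delta^3$. It belongs to a definable family, and $\operatorname{vol}U\le C\delta$. By Lemma 7, there is an integer $K$ depending only on $\mathcal F$ such that
$$\operatorname{vol}\big(U+[-1/K,1/K]^n\big)<1.$$
Some point $u$ of the grid $K^{-1}\mathbb Z^n\cap[0,1]^n$ therefore lies outside $U$. For this $u$, (F2) gives $|P_u|\le C\delta^3$.

*Step 2: this tilt allows few final values.* By (F1), choose a definable map $v\mapsto(z(v),t(v))\in E_u$ on $G(E_u)$ with $G(z(v),t(v))=v$. By (F3), its domain splits into at most $C$ points and intervals, and on each interval all coordinates are $C^1$ and monotone.

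On $E_u$ we have $\|\nabla_zG\|\le\delta^3$. Differentiating in $v$ gives
$$1=\langle\nabla_zG,z'\rangle+\partial_tG\,t'\le\delta^3\|z'\|+2\delta^3|t'|+\tfrac32|t'|\,\mathbf 1_{\{t(v)\in P_u\}}.$$
The coordinates are bounded and monotone on each interval. Integration therefore yields
$$|G(E_u)|\le C\delta^3+C|P_u|\le C\delta^3.$$

*Step 3: counting.* The set $G(E_u)$ has at most $C$ components, and the final values of distinct rounds differ by at least $\delta^3/200$. So at most $C$ completed rounds use the tilt $u$. Each point of the fixed grid recurs in $(u_i)$ with period at most $C$. The lemma follows. ∎

### B.3 Overall Complexity

The tolerance at level $j$ is $\delta_j=\kappa^{-20^{d-j}}$, and a sweep at that level takes $O(m\log(1/\delta_j))$ iterations. Let $K_j$ be the largest cost of a call at level $j$, so that $K_0=0$. By induction on $j$, Lemmas 9 and 10 show that every call terminates and that
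$$K_j\le C\big(1+K_{j-1}+mN_m\,\delta_j^{-12/m}\log^2(1/\delta_j)\big).$$
Consequently,
$$K_d\le C\,mN_m\,\kappa^{20^d/m}\log^2\kappa. \tag{5}$$

The output is $(d,1/\kappa)$-stationary for $\hat f$. By the definition of $\kappa$, the returned point is $\epsilon$-second-order stationary for $f$. This proves Theorem 1.

If $m=\lfloor\log_2\kappa\rfloor$, then $\kappa^{1/m}\le4$. Theorem 2 follows from (5) and the bounds on $N_m$ in Lemma 8.

For Corollary 3, fix $m\ge2$ with $20^d/m<\alpha$. If $\kappa\ge2^m$, the round robin includes this depth and loses only a factor $O(\log\kappa)$. If $\kappa<2^m$, depth two terminates in a number of iterations bounded in terms of $\mathcal F$ and $\alpha$. The other two processes give the remaining claims. ∎

## C Lower Bounds: Proof of Theorem 4

### C.1 A Function with a Hidden Valley

Let $\psi(s)=1-(1-s^2)_+^3$. Fix a semialgebraic $C^3$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Given a smooth function $g$ and a width $0<w\le10^{-3}$, put $c=\chi g$ and $f_w=w^3P$, where
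$$P(t,y)=(t-3)^2+\big(1+(t+5)^2\big)\,\psi\Big(\frac{y-c(t)}w\Big)+(-t)_+^3y^2+(|y|-1)_+^3.$$
Call $g$ *small* if $|c|,|c'|,|c''|,|c'''|\le1/2$ on $[0,28]$.

All four terms of $P$ are nonnegative and $P(0,0)=9$, so the initial sublevel set lies in $B(0,7)$. If $g$ is small, the factor $w^3$ makes the gradient and Hessian of $f_w$ Lipschitz on $B(0,28)$ with an absolute constant $L$.

**Lemma 11.** *If $g$ is small and $\|\nabla f_w(t,y)\|\le w^5$, then $t\ge2$ and $|y-c(t)|<w$.*

*Proof.* Let $s=(y-c(t))/w$, and suppose first that $t<2$. The three terms of $\partial_yP$ are each zero or of the sign of $s$. Each is therefore at most $w^2$ in absolute value. Thus
$$|\psi'(s)|\le w^3,\qquad 2(-t)_+^3|y|\le w^2,\qquad |y|\le2.$$
The term of $\partial_tP$ that contains $\psi'$ is also at most $w^2$ in absolute value. Hence
$$Q:=2(t-3)+2(t+5)\psi(s)-3(-t)_+^2y^2$$
satisfies $|Q|\le2w^2$.

Since $|\psi'|>0.2$ wherever $0.1\le\psi\le0.9$, only two cases remain.

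- If $\psi(s)<0.1$, then $Q\le-2+1.4$, a contradiction.
- If $\psi(s)>0.9$, then $|s|\ge1/2$. For $t<0$ this gives $|y|\ge w/2$, and so $(-t)^3\le w$. Hence $t\ge-0.1$, and $Q\ge3.8t+3-0.12\ge2.5$, again a contradiction.

Thus $t\ge2$. If $|s|\ge1$, then $\partial_tP=4t+4$, which is impossible. ∎

### C.2 A Random Tame Curve

We use the following theorem of Rolin et al. (2003). Let $1\le M_0\le M_1\le\cdots$, with $M_k/k!$ log-convex and $\sum_kM_k/M_{k+1}=\infty$. Suppose that $|g^{(k)}|\le H^{k+1}M_k$ for some $H$ and all $k$ on a neighborhood of a compact interval. Then the restriction of $g$ to that interval is definable in an o-minimal structure. If $M_k=k!$, then $g$ is analytic there, and the restriction is globally subanalytic.

We choose increasing integers $n_i$ with $\sum_i1/n_i\le c_0$, where $c_0$ is a small absolute constant, and amplitudes $a_i>0$. Put
$$w_i=a_i/n_i^2,\qquad\epsilon_i=w_i^5,\qquad k_i=\lfloor n_i/(20\log n_i)\rfloor.$$
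The choices will ensure that
$$a_in_i^{k+2}\le M_k\ \text{ for all }i,k,\qquad\lfloor\omega(\epsilon_i)\rfloor\le k_i. \tag{6}$$

*Case 2.* Take $M_k=k!$ and $a_i=n_i^{-2}e^{-n_i}$. Then $n_i\le\log(1/\epsilon_i)\le10n_i$, and (6) follows.

*Case 1.* We use a lacunary construction in the spirit of Mandelbrojt (1940). Set $p_1=3$ and $a_i=n_i^{-p_i-2}$, so that $\epsilon_i=n_i^{-5(p_i+4)}$. Given $p_i$, choose $n_i$ so large that $\omega(\epsilon_i)\le k_i$. This is possible because $\omega$ is subpolynomial. Then choose $p_{i+1}$ such that
$$\sum_{p_i<k\le p_{i+1}}1/k\ge n_i.$$
Let $\mu_k=1$ for $k\le3$, let $\mu_k=n_i$ for $p_i<k\le p_{i+1}$, and put $M_k=k!\,\mu_1\cdots\mu_k$. The sequence $(\mu_k)$ is nondecreasing and $\sum_k1/(k\mu_k)=\infty$, so $(M_k)$ satisfies the hypotheses above. Moreover $M_k\ge n_i^{k-p_i}$, which gives (6).

In both cases, write $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$ and define
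$$g=\sum_ia_iW_i,\qquad W_i(t)=\sum_{l\in\mathbb Z}\xi_{il}\operatorname{sinc}(n_it-l),$$
where the $\xi_{il}$ are independent standard Gaussian variables. The process $W_i$ is stationary, with unit variance and spectrum in $[-\pi n_i,\pi n_i]$. Hence $\mathbb E|W_i^{(k)}(t)|\le(\pi n_i)^k$.

On an interval $J$ of length at least one, $\sup_J|\phi|\le\int_J(|\phi|+|\phi'|)$. Together with (6), this gives
$$\mathbb E\sum_ia_i\sup_J|W_i^{(k)}|\le2|J|\,c_0\,\pi^{k+1}M_k.$$
Divide by $(2\pi)^kM_k$ and sum over $k$. It follows that, almost surely, $g$ is smooth on $\mathbb R$ and satisfies $|g^{(k)}|\le H^{k+1}M_k$ on $[-1,29]$ for some finite $H$.

The restrictions of the functions $f_w$ to $B(0,28)$ therefore form a definable family, which is globally subanalytic in Case 2. Since $M_k=k!$ for $k\le3$, Markov's inequality shows that $g$ is small with probability at least $1/2$ when $c_0$ is small enough.

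### C.3 The Valley Cannot Be Followed Quickly

Fix $i$, and drop this index from $n,a,w,k$ and $W$. Condition on the other processes and on the randomness of the method. We run the method for at most $k$ queries against a simulated oracle for $f_w$.

The oracle keeps a list $t_1,t_2,\dots$ of revealed abscissas, initially empty, and the set
$$\mathcal K=(-\infty,1]\cup\Big\{t:\sum_l\frac1{|t-t_l|}>\frac n3\Big\}.$$
If a query $(t,y)$ has $t\in\mathcal K$, the oracle reveals $W(t),W'(t),W''(t)$, adds $t$ to the list, and answers truthfully. Otherwise it answers as if $\psi$ were identically $1$. This second answer is also truthful unless $|y-c(t)|<w$, an event that we call a *hit*.

*The set $\mathcal K$ stays inside $(-\infty,2)$.* The set only grows, and each new abscissa already belongs to it. The sum is decreasing to the right of all the $t_l$. By induction, $\mathcal K$ is a half-line.

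Suppose that $2\in\mathcal K$. Then the sum exceeds $n/3$ on $(1,2]$. The points of $(1,2]$ at distance at least $1/(4k)$ from every $t_l$ form a set of measure between $1/2$ and $1$. Integrating the sum over this set gives
$$\frac n6\le2k\int_{1/(4k)}^{1/(4k)+1/2}\frac{ds}s=2k\log(1+2k)\le\frac n{10},$$
a contradiction.

*Hits are unlikely.* The functions $\operatorname{sinc}(n\,\cdot-l)$ form an orthonormal basis of the square-integrable functions with spectrum in $[-\pi n,\pi n]$, under the norm $\|b\|^2=n\int b^2$. The simulated transcript is determined by adaptively chosen linear measurements of $W$. Conditional on it, $W(t)$ is therefore Gaussian. Its variance is the supremum of $b(t)^2/\|b\|^2$ over the functions $b$ in this space that are annihilated by all the measurements.

For $t\notin\mathcal K$, take
$$b(s)=\operatorname{sinc}\frac{n(s-t)}2\ \prod_l\cos^3\frac{\pi(s-t)}{2(t_l-t)}.$$
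Its bandwidth is at most $\frac{\pi n}2+\frac{3\pi}2\cdot\frac n3=\pi n$. It has a zero of order at least three at every $t_l$, and it satisfies $b(t)=1$ and $\|b\|^2\le2$. The conditional variance is thus at least $1/2$. Since $\chi(t)=1$, the conditional probability of a hit is at most $2w/(a\sqrt\pi)\le2/n^2$.

*Conclusion.* Count the output as one more possible hit. Except with probability $2(k+1)/n^2\le2/n$, there is no hit. In that case the real and simulated runs coincide, and any output has $t<2$ or $|y-c(t)|\ge w$. If $g$ is small, Lemma 11 shows that the method fails.

Restoring the index, we obtain
$$\sum_i\Pr\big[g\text{ is small and the method succeeds on }f_{w_i}\text{ within }k_i\text{ queries}\big]\le2c_0.$$
By Fubini's theorem, there is a small $g$ that satisfies the derivative bounds of Section C.2 and for which the success probabilities are summable. They then tend to zero. Taking $f_i=f_{w_i}$ and using (6) proves Theorem 4. ∎

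## D Proof of Technical Lemmas

### D.1 Proof of Lemma 5

Let $g=\nabla_jG(x)$, $H=\nabla_j^2G(x)$ and $s=y-x$. A global minimizer of the cubic model satisfies
$$g+Hs+\tfrac r2s=0,\qquad H+\tfrac r2I\succeq0$$
(Nesterov and Polyak, 2006). The model value is therefore $-\frac12s^\top(H+\frac r2I)s-r^3/12\le-r^3/12$. The first two claims follow from Taylor's bounds for a $1$-Lipschitz Hessian.

Next, $r^2/2\le\|g\|+r\le3/2+r$ gives $r\le3$. Finally, if $r\le\delta/2$, then $\|g\|\le r+r^2/2\le\delta$ and $H\succeq-\delta I$. ∎

### D.2 Proof of Lemma 6

Call an input *confined* if $\|x\|\le1$ and every $y\in B$ in its slice with $G(y)\le G(x)$ has $\|y\|\le1$. The initial input is confined by Assumption 1. We show by induction on $j$ that a confined call has the three stated properties, makes only confined calls, and can only return a point of its slice of norm at most $1$ and no larger value. The case $j=0$ is trivial.

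By Lemma 5, step 2 produces $x^+\in B$ with $G(x^+)\le G(x)-\delta^3/96$. Hence $\|x^+\|\le1$. Every $y\in B$ in the slice with $F(y)\le F(x^+)$ satisfies
$$G(y)\le G(x^+)+5\sqrt d\,\delta^4\le G(x)-\delta^3/200,$$
and so $\|y\|\le1$. In particular, the input of step 4 is confined.

By induction, step 4 can only return a $(j-1,\delta^{20})$-stationary point of norm at most $1$, and it does not increase $F$. Each monotone step preserves these properties, because its starting point belongs to $Y$. The displayed inequality gives the decrease of $G$, and the next round again starts from a confined input. ∎

### D.3 Proof of Lemma 7

For part 1, thicken $U$ in one coordinate direction at a time. By (F2), each line in that direction meets the current set in at most $C$ intervals or points. Thickening adds length at most $2Cr$ on each line. All the sets lie in $[-3,3]^n$, so Fubini's theorem proves the claim.

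For part 2, let $\Phi_{ab}$ be the map obtained from $\Phi$ by replacing its $a$th component by $z_b$. Up to sign, the determinants $\det D\Phi_{ab}$ are the entries of the adjugate of $D\Phi$. On $Z$ we therefore have
$$|\det D\Phi|=\sigma_{\min}(D\Phi)\,\|\operatorname{adj}D\Phi\|\le\sigma\sum_{a,b}|\det D\Phi_{ab}|.$$
Nondegenerate solutions of $\Phi_{ab}(z)=y$ are isolated, so by (F2) there are at most $C$ of them. Since $\Phi_{ab}(Z)\subset[-2,2]^n$, the area formula gives $\int_Z|\det D\Phi_{ab}|\le C$. Applying the area formula to $\Phi$ gives
$$\operatorname{vol}\Phi(Z)\le\int_Z|\det D\Phi|\le C\sigma.\qquad∎$$

### D.4 Proof of Lemma 8

By the implicit function theorem, $\Gamma$ is locally a $C^1$ graph over $t$. A local homeomorphism from a connected one-dimensional manifold to $\mathbb R$ is injective, so each arc is a graph over an open interval. By (F2), there are at most $C$ arcs, and they lie in a definable family. If $j=1$, let $S$ be the endpoints of $J$. Otherwise it suffices to treat each coordinate $\phi$ of $\gamma$ and take the union of the resulting sets $S$. Note that $|\phi|\le2$.

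*General case.* By (F3), choose $S$, of size bounded in terms of $\mathcal F$ and $m$, such that $\phi$ is $C^m$ and $\phi^{(m)}$ is monotone on each component of $J\setminus S$. Let $D=\operatorname{dist}(t,S)$, and suppose that $\phi^{(m)}(t)\ne0$. On one of the intervals $(t-D,t]$ and $[t,t+D)$, the function $\phi^{(m)}$ keeps its sign and has absolute value at least $|\phi^{(m)}(t)|$. An $m$th difference with step $h<D/m$ on that interval gives $h^m|\phi^{(m)}(t)|\le2^{m+1}$. Hence
$$|\phi^{(m)}(t)|\le2(2m/D)^m,$$
and (2) holds with $A=4\sqrt d$.

*Pfaffian case.* Here $\gamma$ is analytic. By the preceding argument, it suffices to show that $\phi^{(m+1)}$ changes sign at most $Cm^{\ell+1}$ times.

We use Khovanskii's theorem (Khovanskii, 1991; Gabrielov and Vorobjov, 2004). Consider $d$ equations on $\mathbb R^d$ that are polynomials of degrees $\beta_1,\dots,\beta_d$ in $x$ and a common chain of length $\ell$ and degree $q$. They have at most
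$$2^{\ell(\ell-1)/2}\beta_1\cdots\beta_d\Big(\min\{d,\ell\}q+\sum_i\beta_i-d+1\Big)^\ell$$
nondegenerate solutions.

The function $F$ is Pfaffian with a chain of length $\ell$ and bounded degrees. Along the arc, $\gamma'=-(\nabla_z^2F)^{-1}\partial_t\nabla_zF$. Differentiation along the arc is therefore $\Omega^{-1}X$, where $\Omega=\det\nabla_z^2F>0$ and $X$ is a vector field whose coefficients have degree at most $C$ in $x$ and the chain. By induction, $\phi^{(k)}=Q_k/\Omega^{2k}$, where $Q_0$ is the chosen coordinate and
$$Q_{k+1}=\Omega\,XQ_k-2k\,Q_k\,X\Omega.$$
In particular, $Q_{m+1}$ has degree at most $Cm$.

Suppose that $Q_{m+1}$ takes alternating signs at $N+1$ successive points of the arc. Choose a sufficiently small regular value $e$ of its restriction to the arc. Then $Q_{m+1}=e$ has at least $N$ simple solutions on the arc. They are nondegenerate solutions of the system formed by this equation, $\nabla_zF=0$, and the equations fixing the frozen coordinates. Only one degree in this system grows with $m$, so $N\le Cm^{\ell+1}$.

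*Globally subanalytic case.* We use the preparation theorem (Parusiński, 1994; Lion and Rolin, 1997). The domain of a globally subanalytic function $\phi(\theta,t)$ splits into finitely many cells. On each cell whose fibers in $t$ are open intervals,
$$\phi(\theta,t)=a(\theta)\,|t-\zeta(\theta)|^{r}\,U(\varphi(\theta,t)).$$
Here $\varphi$ is a bounded map with components $b_l(\theta)|t-\zeta(\theta)|^{r_l}$, and the exponents are rational. The function $U$ is analytic and nonzero near the closure of the image of $\varphi$.

Apply this theorem to the family of arc coordinates. Let $S$ consist of the centers $\zeta(\theta)$ and the endpoints of the fibers of all cells. Its size is at most $C$, independently of $m$.

There is a constant $c>0$, independent of $\theta$ and $t$, such that the formula extends holomorphically to the disc $|t'-t|\le c|t-\zeta(\theta)|$. Indeed, on this disc each power changes by a factor $1+O(c)$, so $\varphi$ stays in a fixed complex neighborhood on which $U$ is holomorphic and bounded. Since $|U|$ is bounded below on the real image, the extension is bounded by $C|\phi(\theta,t)|\le2C$. Cauchy's estimate gives
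$$|\phi^{(m)}(t)|\le\frac{2C\,m!}{(c\operatorname{dist}(t,S))^m},$$
which implies (2). ∎
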